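\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}

\title{A Sharp Radius Threshold for the Deterministic Oracle Complexity of Goldstein Stationarity with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

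\begin{document}
\maketitle

\begin{abstract}
We determine how large the sampling radius $\delta$ can be in exponential lower bounds for constrained $(\delta,\epsilon)$-Goldstein stationarity, in the sense of Ding and Yuan. Let the feasible set in $\RR^d$ be closed and star-shaped with respect to a ball of radius $r$. Let the objective be $L_f$-Lipschitz, with an initial gap bound of at least $L_f\delta$. For every fixed $\delta<r/2$ and every sufficiently small fixed $\epsilon$, each deterministic algorithm with a local oracle needs $\exp(\Omega(d))$ calls in the worst case. The earlier bound required a product of well-rounded convex bodies and $\delta=\mathcal O(r\epsilon/L_f)$. The constant $1/2$ is optimal: on the Euclidean ball, one call suffices when $\delta\ge r/2$. We also locate the transition on the ball at a prescribed small accuracy. With $\ell=\log(L_f/\epsilon)$, the complexity is exponential if $1-2\delta/r\gtrsim(\log\ell)/\ell$, whereas a new deterministic algorithm is dimension-free if $1-2\delta/r\lesssim1/\ell$. Sharp radius thresholds on the ball are also obtained for two other constrained criteria. On a cube of half-width $r$, the threshold for the Ding--Yuan criterion is $r$.
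\end{abstract}

\section{Introduction}\label{sec:intro}

Goldstein stationarity is a standard target for finite-time methods in nonsmooth nonconvex optimization. We study it for the problem
\[
\min_{x\in\cX}f(x),
\]
where $f:\RR^d\to\RR$ is $L_f$-Lipschitz and $\cX$ is closed. The feasible set is known, and the objective is accessed through a local oracle. Ding and Yuan \cite{DYc} call $x\in\cX$ a \emph{$(\delta,\epsilon)$-Goldstein stationary point} if $S_\delta(x)\le\epsilon$, where
\begin{equation}\label{eq:S}
S_\delta(x)=\dist\Bigl(0,\ \conv\bigcup_{y\in\ball_\delta(x)\cap\cX}\bigl(\partial f(y)+N_\cX(y)\bigr)\Bigr).
\end{equation}
They prove that deterministic algorithms need $\exp(\Omega(d))$ calls on products of convex bodies whose ratios of outer to inner radius are bounded. If $r$ is the smallest inner radius, their theorem requires $\delta$ to be at most a small multiple of $r\epsilon/L_f$. The unconstrained lower bounds \cite{K26,DYu} have no such restriction. This raises the question of how large $\delta$ can be relative to the feasible set.

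An example shows that some restriction is necessary. Let $\cX=\ball_r(0)$ and $r/2\le\delta\le r$. Query a subgradient $g$ at the origin, and suppose $g\ne0$. The sampling ball of $x=-(r-\delta)g/\|g\|$ contains the origin. It also contains the boundary point $-rg/\|g\|$, at which $-g$ is a normal vector. Hence $S_\delta(x)=0$ after one call.

Our main result shows that this example gives the exact limit. For every $\delta<r/2$, Theorem~\ref{thm:lower} gives an $\exp(\Omega(d))$ lower bound on each closed set that is star-shaped with respect to a ball of radius $r$. The required relative accuracy $\epsilon/L_f$ and the constant in the exponent depend only on $\delta/r$, and the gap bound must be at least $L_f\delta$. Thus, at small accuracies, the complexity on a ball falls from exponential to a single call at $\delta=r/2$. The theorem also answers the question in \cite[Section 6]{DYc} of whether the product structure can be removed.

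On the ball, the accuracy required by the theorem deteriorates exponentially as $\delta\uparrow r/2$. The second result shows that this is unavoidable. Put $\theta=1-2\delta/r\in(0,1)$. For absolute constants $C_1,C_2>0$, the complexity on the ball is
\[
\begin{array}{ll}
\exp(\Omega(d))&\text{if }\ \epsilon\le L_f\exp\bigl(-C_1\theta^{-1}\log(2/\theta)\bigr),\\[2pt]
\text{bounded independently of }d&\text{if }\ \epsilon\ge 2L_f\exp\bigl(-C_2\theta^{-1}\bigr).
\end{array}
\]
The second line follows from Theorem~\ref{thm:upper}, whose algorithm uses one subgradient per call and no function values. We do not close the logarithmic gap between the two exponents.

The lower bound needs a new family of oracle responses. In \cite{DYc}, the gradients come from a Lipschitz Brouwer map and are almost constant on a sampling ball. Near the threshold, a sampling ball that touches the boundary can fill almost a hemisphere of directions as seen from the center. All gradients returned in that region must be controlled together. We construct the responses in a sequence space, by a nonlinear shift that gives geometrically larger weights to later quantiles of the query. A rounding step concentrates them on few branches of a binary tree. This permits exponentially many coordinates to be represented in $\RR^d$. No fixed-point lower bound is invoked.

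\subsection{Related work}

Randomized algorithms find Goldstein stationary points with dimension-free complexity, both without constraints \cite{Zhang,Davis} and under convex constraints \cite{BK26}. For deterministic unconstrained algorithms, lower bounds linear in $d$ were proved in \cite{Jordan,TianSo}. Kornowski \cite{K26} and Ding and Yuan \cite{DYu} improved them to exponential bounds. The latter paper also gives a dimension-free deterministic method for $\epsilon>L_f/\sqrt2$. Theorem~\ref{thm:upper} identifies a different dimension-free regime, which is created by the constraint and contains arbitrarily small accuracies.

The closest work is \cite{DYc}. We use its model and its normal-cone estimate. Its Corollary~4.7 treats the fixed-step criterion of Liu et al.\ \cite{Liu} when $\gamma\epsilon$ is a small multiple of $r$. For that criterion we obtain the threshold $\delta+\gamma\epsilon=r$ on the ball. For the residual of Buzaglo and Kornowski \cite{BK26}, the threshold is $\delta=r$. The hard objectives in \cite{DYc} have a global minimizer in the interior of the feasible set, a property that we do not claim.

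Several ingredients come from earlier work. Lemma~\ref{lem:realize} is a version of the interpolation in \cite[Lemmas 4.5 and 4.6]{DYc}, which builds on \cite{DYu}; see also \cite{K26}. The use of a shift to avoid fixed points goes back to Kakutani \cite{Kakutani}. Rounding a sample to a common ancestor in a binary tree is related to the prefix reduction for the private interior-point problem \cite{BNSV}. The minimax step that transfers a query to the sequence space follows an idea from terminal embeddings \cite{MMMR,NN}. Minimum-norm points of subgradient hulls, used in Section~\ref{sec:upper}, are classical \cite{Goldstein}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the criteria, the geometry, and the oracle model. Section~\ref{sec:lower} proves the exponential lower bound. Section~\ref{sec:upper} gives the upper bounds on the ball. Section~\ref{sec:cube} treats the cube, and Section~\ref{sec:discussion} lists open questions. The appendix contains the estimates for a random sign matrix.

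\section{Preliminaries and geometric background}\label{sec:prelim}

\subsection{Notation and stationarity measures}

\paragraph{Notation.}
Norms are Euclidean, $\ball_r(x)$ is a closed ball, and $\log$ is the natural logarithm. We write $\hat y=y/\|y\|$ for $y\neq0$, and $\hat0=0$. The symbols $\partial f$ and $N_\cX$ denote the Clarke subdifferential and the limiting normal cone. The Goldstein subdifferential is $\partial_\delta f(x)=\conv\bigcup_{y\in\ball_\delta(x)}\partial f(y)$.

\paragraph{Stationarity measures.}
Let $\delta,\epsilon>0$. Besides \eqref{eq:S}, we consider two measures for convex $\cX$, taken from \cite{BK26} and \cite{Liu}, respectively:
\[
\cR_\delta(x)=\dist\bigl(0,\partial_\delta f(x)+N_\cX(x)\bigr),\qquad
M_{\gamma,\delta}(x)=\min_{v\in\partial_\delta f(x)}\frac{\|x-\proj_\cX(x-\gamma v)\|}{\gamma}.
\]
Here $\gamma>0$ is prescribed. Once a measure is chosen, a feasible point is called \emph{valid} if the measure is at most $\epsilon$ there. The three measures use normal vectors at different distances from $x$. We record this distance as
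\begin{equation}\label{eq:rho}
\rho=\delta\ \text{ for }S_\delta,\qquad \rho=0\ \text{ for }\cR_\delta,\qquad \rho=\gamma\epsilon\ \text{ for }M_{\gamma,\delta}.
\end{equation}
Let $N^\rho_\cX(x)$ be the convex cone generated by the normal cones at the points of $\ball_\rho(x)\cap\cX$. Every valid point satisfies
\begin{equation}\label{eq:relax}
\dist\bigl(0,\partial_\delta f(x)+N_\cX^\rho(x)\bigr)\le\epsilon.
\end{equation}
For $S_\delta$ and $\cR_\delta$, this follows from the definitions. For $M_{\gamma,\delta}$, take a minimizing $v$ and put $p=\proj_\cX(x-\gamma v)$. Then $\|x-p\|\le\gamma\epsilon$ and $(x-p)/\gamma-v\in N_\cX(p)$, which gives \eqref{eq:relax}.

\subsection{Geometry of constraint sets}

We place the reference point at the origin and assume that
\begin{equation}\label{eq:star}
\ball_r(0)\subseteq\cX,\qquad [p,y]\subseteq\cX\quad\text{for all }p\in\ball_r(0),\ y\in\cX.
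\end{equation}
This holds for every closed convex set containing $\ball_r(0)$. The results are stated in terms of the \emph{relative slack}
\begin{equation}\label{eq:theta}
\theta=1-\frac{\delta+\rho}{r}.
\end{equation}

\begin{proposition}[Normal vectors and sampling points]\label{prop:normal}
Suppose \eqref{eq:star} holds and $\theta>0$. Let $x\in\cX$, $n\in N^\rho_\cX(x)$, and $y\in\ball_\delta(x)$. Then $\ip ny\ge\theta r\|n\|$. If $\cX=\ball_r(0)$, then also $\ip n{\hat y}\ge\sqrt\theta\,\|n\|$.
\end{proposition}

\begin{proof}
Both inequalities are preserved when normal vectors are added. We may therefore assume that $n\in N_\cX(p)$ with $\|p-y\|\le\delta+\rho=(1-\theta)r$. Under \eqref{eq:star}, every such normal satisfies $\ip np\ge r\|n\|$ by \cite[Proposition 2.8]{DYc}. The first inequality follows.

On the ball, $n\neq0$ forces $\|p\|=r$, $\hat n=\hat p$, and $y\ne0$. Moreover,
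\[
2\ip py=r^2+\|y\|^2-\|p-y\|^2\ge\theta r^2+\|y\|^2\ge2\sqrt\theta\,r\|y\|.\qedhere
\]
\end{proof}

\subsection{Deterministic algorithms and oracle complexity}

We use the model of \cite[Section 2.3]{DYc}. A local oracle answers a query $q\in\RR^d$ with a function that coincides with $f$ near $q$. The behavior of the algorithm depends only on its input and on the germs of the answers at the query points. Queries may be infeasible, the output need not be a query point, and internal computation is free.

An objective is admissible if it is globally $L_f$-Lipschitz and $f(0)-\inf_\cX f\le\Delta_f$. Let $\cT_\cX$ be the least $T$ such that some deterministic algorithm returns a valid point within $T$ calls for every admissible objective. If there is no such $T$, set $\cT_\cX=+\infty$.

\section{Exponential oracle complexity lower bounds}\label{sec:lower}

\subsection{Constraint geometry and lower bounds}

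\begin{theorem}[Lower bound for every positive slack]\label{thm:lower}
Let $\cX$ be closed and satisfy \eqref{eq:star}. Choose one of the measures in \eqref{eq:rho}, with $\cX$ convex for the last two. Suppose $\theta>0$ and $\Delta_f\ge L_f\delta$. Define
\[
k=\begin{cases}\lceil64/\theta\rceil,&\cX=\ball_r(0),\\ \lceil(48/\theta)^2\rceil,&\text{otherwise},\end{cases}
\qquad \mu=k^{-7k}.
\]
If $\epsilon\le\mu L_f$ and $d\ge\mu^{-4}$, then $\cT_\cX>\exp(\mu^4d)$.
\end{theorem}

The condition $\theta>0$ reads $\delta<r/2$ for $S_\delta$, $\delta<r$ for $\cR_\delta$, and $\delta+\gamma\epsilon<r$ for $M_{\gamma,\delta}$. Proposition~\ref{prop:one} shows that none of these ranges can be enlarged on the ball.

The theorem is deduced from a statement that does not involve a feasible set. For an integer $k\ge64$, put
\begin{equation}\label{eq:param}
\mu=k^{-7k},\qquad s=\frac8{\sqrt k},\qquad\Lambda=k^6,\qquad\omega=\Lambda^{-k-1},\qquad\tau=\frac{s\omega}{10}.
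\end{equation}
For $x\in\RR^d$, define the closed convex cone
\[
\cA(x)=\bigl\{n\in\RR^d\mid\ip n{\hat y}\ge s\|n\|\ \text{ for all }y\in\ball_\delta(x)\bigr\}.
\]

\begin{proposition}[Angular lower bound]\label{prop:core}
Let $k\ge64$, $\delta>0$, $d\ge\mu^{-4}$, and $T=\lfloor\exp(\mu^4d)\rfloor$. For every deterministic algorithm with a local oracle, there is a $1$-Lipschitz $\phi:\RR^d\to[-\delta,\infty)$ with $\phi(0)=0$ and the following property. If the algorithm, run on $\phi$, returns a point $x$ within $T$ calls, then
\[
\dist\bigl(0,\partial_\delta\phi(x)+\cA(x)\bigr)\ge5\mu.
\]
\end{proposition}

\subsection{Construction in a sequence space}

In this subsection, vectors are finitely supported sequences indexed by $0,1,2,\dots$, and $e_0$ is the first basis vector. The symbol $z_{\le m}$ denotes $z$ with all entries of index greater than $m$ set to zero. The symbols $z_{<m}$ and $z_{\ge m}$ are defined similarly.

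\paragraph{The rounding map.}
For a triple $\mathbf i=(i_1,i_2,i_3)$ of indices, let $\nu(\mathbf i)$ be the unique integer in $[\min\mathbf i+1,\max\mathbf i+1]$ that is divisible by the largest power of $2$. For $p\ge0$, define
\[
\Psi(p)_v=\Bigl(\sum_{\nu(\mathbf i)=v}p_{i_1}^2p_{i_2}^2p_{i_3}^2\Bigr)^{1/2}.
\]

Fix an integer $D\ge1$ and put $N=2^D-1$. If $v\in\{1,\dots,N\}$ is an odd multiple of $2^e$, let $J_v$ be the set of integers in $(v-2^e,v+2^e)$. These sets are the subtrees of the complete binary search tree on $\{1,\dots,N\}$, so any two are nested or disjoint. A \emph{branch} is a maximal set of nodes $v$ for which the sets $J_v$ are nested. There are $2^{D-1}$ branches, each with $D$ nodes. Define
\[
K=\conv\bigl\{z\mid\|z\|\le1,\ z\text{ is supported on }\{0\}\cup P\text{ for some branch }P\bigr\}.
\]
This compact convex set lies in the unit ball. It is preserved when entries are set to zero.

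\begin{lemma}[Properties of the rounding map]\label{lem:psi}
Let $p,p'\ge0$.
\begin{enumerate}[(i)]
\item If $p$ is supported on $[m,m']$, then $\Psi(p)$ is supported on $[m+1,m'+1]$.
\item $\|\Psi(p)\|=\|p\|^3$ and $\ip{\Psi(p)}{\Psi(p')}\ge\ip p{p'}^3$.
\item If $\|p\|\le1$ and $p$ is supported on $[0,N-1]$, then $\Psi(p)\in7K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) and the norm identity follow from the definition. The Cauchy--Schwarz inequality gives
\[
\Psi(p)_v\Psi(p')_v\ge\sum_{\nu(\mathbf i)=v}(p_{i_1}p'_{i_1})(p_{i_2}p'_{i_2})(p_{i_3}p'_{i_3}).
\]
Summing over $v$ completes (ii).

For (iii), observe that $\nu(\mathbf i)=v$ implies $i_1+1,i_2+1,i_3+1\in J_v$. Indeed, the integers $v\pm2^e$ are divisible by $2^{e+1}$, so neither lies in the interval defining $\nu(\mathbf i)$. Put $\pi(v)=\sum_{i+1\in J_v}p_i^2$. The support of $\Psi(p)$ is covered by the disjoint sets
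\[
V_l=\{v\mid2^{-l-1}<\pi(v)\le2^{-l}\},\qquad l=0,1,\dots.
\]
The maximal sets among $J_v$, $v\in V_l$, are disjoint. Hence there are at most $2^{l+1}$ of them. The nodes of $V_l$ inside one maximal set lie on a branch, because two disjoint subtrees rooted at such nodes would have total mass greater than $2^{-l}$. By the observation above, the restriction of $\Psi(p)$ to these nodes has norm at most $2^{-3l/2}$. Thus $\Psi(p)$ is a sum of vectors supported on branches, and the sum of their norms is at most
\[
\sum_{l\ge0}2^{l+1}2^{-3l/2}<7.\qedhere
\]
\end{proof}

\paragraph{The weighted shift.}
Let $a\ge0$ with $\|a\|\le1$. We cut its squared mass into $k$ consecutive pieces. For $1\le j\le k$, define $p^j\ge0$ by letting $(p^j_i)^2$ be the length of
\[
\bigl[\|a_{<i}\|^2,\|a_{\le i}\|^2\bigr]\cap\Bigl[\frac{j-1}k,\frac jk\Bigr].
\]
Then $\|p^j\|\le k^{-1/2}$, and $p^j\le a\le\sum_{j'}p^{j'}$ entrywise. If $j<j'$, no index in the support of $p^j$ exceeds an index in the support of $p^{j'}$. Set
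\begin{equation}\label{eq:h}
h(a)=\omega\Bigl(e_0+\sum_{j=1}^k\Lambda^j\Psi(p^j)\Bigr).
\end{equation}
This vector is nonnegative and has zeroth entry $\omega$. Suppose $a$ is supported on $[0,t-1]$ with $t\le N$. By Lemma~\ref{lem:psi} and the inequality $1+7\sum_{j=1}^k\Lambda^j\le\Lambda^{k+1}$, the vector $h(a)$ is then supported on $[0,t]$ and belongs to $K$.

The next lemma says that an average of responses cannot be well aligned with all the queries that produced it.

\begin{lemma}[No aligned average]\label{lem:shift}
Let $A$ be a finite set of nonnegative vectors of norm at most $1$, and let $z\in\conv\{h(a)\mid a\in A\}$. Then $\ip az<\frac s2\|z\|$ for some $a\in A$.
\end{lemma}

\begin{proof}
We have $z\ne0$ and $s/2=4k^{-1/2}$. Put $\xi=\hat z\ge0$, and suppose that $\ip a\xi\ge4k^{-1/2}$ for every $a\in A$. Let $m$ be the least index with $\|\xi_{\le m}\|\ge2k^{-1/2}$.

Fix $a\in A$. Since $\|\xi_{<m}\|<2k^{-1/2}$, its pieces satisfy
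\begin{equation}\label{eq:late}
\sum_{j=1}^k\ip{p^j}{\xi_{\ge m}}\ge\ip a{\xi_{\ge m}}\ge2k^{-1/2}.
\end{equation}
Let $j_0$ be the largest $j$ with $p^j_{<m}\ne0$, or $j_0=0$ if there is none. The terms with $j<j_0$ in \eqref{eq:late} vanish. The term with $j=j_0$, if present, is at most $k^{-1/2}$. Hence $\ip{p^j}\xi\ge k^{-3/2}$ for some $j>j_0$. All summands in \eqref{eq:h} are nonnegative, so Lemma~\ref{lem:psi}(ii) gives
\[
\ip{\Psi(\xi)}{h(a)}\ge\omega\Lambda^{j_0+1}k^{-9/2}=\omega\Lambda^{j_0}k^{3/2}.
\]
For every $j>j_0$, Lemma~\ref{lem:psi}(i) gives $\Psi(p^j)_{\le m}=0$. Therefore
\[
\|h(a)_{\le m}\|\le\omega\sum_{j=0}^{j_0}\Lambda^j\le2\omega\Lambda^{j_0}\le2k^{-3/2}\ip{\Psi(\xi)}{h(a)}.
\]
The first and last expressions do not involve $j_0$, and $m$ and $\xi$ are the same for all $a\in A$. Averaging over $A$ and using $\|\Psi(\xi)\|=1$ yields
\[
2k^{-1/2}\|z\|\le\|z_{\le m}\|\le2k^{-3/2}\|z\|,
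\]
a contradiction.
\end{proof}

\subsection{Proof of the exponential lower bound}

Assume the hypotheses of Proposition~\ref{prop:core}, and take $D=\lfloor d\tau^4/144\rfloor$. From \eqref{eq:param} we have $\tau^4/144\ge4\mu^4$. Since $\mu^4d\ge1$, it follows that $3\mu^4d\le D\le d-1$ and
\[
N=2^D-1\ge8^{\mu^4d}-1\ge T+2.
\]
Let $W$ be a $d\times(N+1)$ matrix with entries $\pm d^{-1/2}$ and columns $w_0,\dots,w_N$. Its signs will be chosen below.

\paragraph{Oracle simulation.}
Fix the algorithm. We generate points $q_1,\dots,q_N$ and slopes $g_1,\dots,g_N$ in order. The first point is $q_1=0$. The next points are the queries of the algorithm, up to $T$ of them. If it returns within $T$ calls, let $x$ be its output; otherwise put $x=0$. All remaining points are equal to $x$.

For a new point $q_t$, use a fixed rule to select a maximizer in
\begin{equation}\label{eq:minimax}
\max_{\|a\|\le1,\ a_{\ge t}=0}\ \ \min_{z\in K,\ z_{\ge t}=0}\ \bigl(\ip az-\ip{\hat q_t}{Wz}\bigr).
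\end{equation}
Let $a^t$ be its entrywise positive part, and set
\[
g_t=-Wh(a^t).
\]
A repeated point keeps its earlier $a^t$ and $g_t$. The response to a query at $q_t$ is the affine function $y\mapsto\ip{g_t}{y-q_t}/11$.

Problem \eqref{eq:minimax} involves only $w_0,\dots,w_{t-1}$, and $h(a^t)$ is supported on $[0,t]$. By induction, $q_t$ is a function of $w_0,\dots,w_{t-1}$. Appendix~\ref{app:signs} uses this fact to find signs for which
\begin{equation}\label{eq:signs}
\bigl|\|Wz\|-\|z\|\bigr|\le\tau,\qquad\ip{\hat q_t}{Wz_{\ge t}}\le\tau\qquad(z\in K,\ 1\le t\le N).
\end{equation}
Fix such signs. In particular, $\|g_t\|\le2$ for every $t$.

\begin{lemma}[Separation of the returned slopes]\label{lem:separate}
Let $I=\{t\mid q_t\in\ball_\delta(x)\}$. Then
\[
\dist\bigl(0,\conv\{g_t\mid t\in I\}+\cA(x)\bigr)\ge\tau.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, the value of \eqref{eq:minimax} is the minimum of $\|z\|-\ip{\hat q_t}{Wz}$ over the same vectors $z$. This is at least $-\tau$ by \eqref{eq:signs}. For a new point $q_t$ and a nonnegative $z\in K$, we obtain
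\[
\ip{a^t}z=\ip{a^t}{z_{<t}}\ge\ip{\hat q_t}{Wz_{<t}}-\tau\ge\ip{\hat q_t}{Wz}-2\tau.
\]
The inequality between the outer expressions also holds for repeated points.

Now take $z\in\conv\{h(a^t)\mid t\in I\}$ and $n\in\cA(x)$, and put $\eta=\|n-Wz\|$. For each $t\in I$,
\[
\ip{a^t}z\ge\ip{\hat q_t}n-\eta-2\tau\ge s\|n\|-\eta-2\tau\ge s\|z\|-2\eta-3\tau.
\]
The last step uses \eqref{eq:signs} and $s\le1$. By Lemma~\ref{lem:shift}, the left side is smaller than $s\|z\|/2$ for some $t\in I$. Since $\|z\|\ge\omega$, we get $2\eta+3\tau>s\omega/2=5\tau$. Thus $\eta>\tau$.
\end{proof}

\begin{lemma}[Realizing the responses]\label{lem:realize}
There is a $1$-Lipschitz $\phi\ge-\delta$ that equals $\ip{g_t}{\cdot-q_t}/11$ near each $q_t$ and satisfies $\dist(0,\partial_\delta\phi(x)+\cA(x))\ge5\mu$.
\end{lemma}

\begin{proof}
\emph{Choice of a direction.} Lemma~\ref{lem:separate} gives a unit vector $u_0$ with $\ip{u_0}{g_t}\ge\tau$ for $t\in I$ and $\ip{u_0}n\ge0$ for $n\in\cA(x)$. Let $B$ be the ball of radius $\varrho=s\tau/8$ about $u_0+\tau\hat x/8$. Recall that $\ip n{\hat x}\ge s\|n\|$ on $\cA(x)$. Every $u'\in B$ therefore satisfies
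\[
0<\|u'\|\le2,\qquad\ip{u'}{g_t}\ge\tau/2\quad(t\in I),\qquad\ip{u'}n\ge0\quad(n\in\cA(x)).
\]
Let $\upsilon_d$ be the volume of the unit ball. An inscribed double cone shows that $\upsilon_d\ge2\upsilon_{d-1}/d$. The fraction of $B$ within distance $\varrho/8$ of a given line is thus at most
\[
\frac{2\varrho\,\upsilon_{d-1}(\varrho/8)^{d-1}}{\upsilon_d\varrho^d}\le d\,8^{-(d-1)}\le4^{-(d-1)}.
\]
There are fewer than $4^D\le4^{d-1}$ lines $\RR(q_t-q_{t'})$ with $q_t\ne q_{t'}$. Choose $u'\in B$ at distance greater than $\varrho/8$ from all of them. Put $u=u'/\|u'\|$ and $\alpha=\varrho/16$, and let $Q$ be the orthogonal projection onto $u^\perp$. Then
\[
\ip u{g_t}\ge\tau/4\quad(t\in I),\qquad\|Q(q_t-q_{t'})\|\ge\alpha\|q_t-q_{t'}\|.
\]

\emph{Interpolation.} The function $\psi(y)=\frac\alpha2\ip uy+\|Qy\|$ is positive at every nonzero difference $q_t-q_{t'}$. Choose $\zeta>0$ below all these values. Put $\tilde g_t=g_t$ for $t\in I$ and $\tilde g_t=u$ otherwise, and define
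\[
\phi_0(y)=\min_{t}\ \max\bigl\{\ip{\tilde g_t}{y-q_t},\ \psi(y-q_t)-\zeta\bigr\}.
\]
This function is $2$-Lipschitz. At $q_t$, the terms belonging to other points are positive. Hence $\phi_0(y)=\ip{\tilde g_t}{y-q_t}$ near $q_t$. Each function in the formula increases at rate at least $\alpha/2$ along $u$, and so does $\phi_0$. Consequently, every Clarke subgradient $v$ of $\phi_0$ satisfies $\ip uv\ge\alpha/2$.

To restore the remaining slopes, choose $\lambda>0$ such that the balls $\ball_\lambda(q_t)$ about distinct points are disjoint, and those with $t\notin I$ miss $\ball_\delta(x)$. For each distinct point $q_t$ with $t\notin I$, add to $\phi_0$ the term
\[
\min\bigl\{1,(2-2\|y-q_t\|/\lambda)_+\bigr\}\,\ip{g_t-u}{y-q_t}.
\]
These terms are $9$-Lipschitz and have disjoint supports. The resulting function $\phi_1$ is therefore $11$-Lipschitz. It equals $\ip{g_t}{\cdot-q_t}$ near every $q_t$, and it equals $\phi_0$ near $\ball_\delta(x)$.

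Set $\phi=\max\{\phi_1/11,-\delta\}$. Since $\phi_0(x)=0$, the truncation is inactive near $\ball_\delta(x)$. It is also inactive near each $q_t$. For $v\in\partial_\delta\phi(x)$ and $n\in\cA(x)$,
\[
\|v+n\|\ge\ip u{v+n}\ge\frac{\alpha}{22}=\frac{k^{-6k-7}}{440}\ge5\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take $\phi$ from Lemma~\ref{lem:realize}. It vanishes at $q_1=0$, and the simulated responses are its germs at the query points. On $\phi$, the algorithm therefore repeats the simulated run. If it returns within $T$ calls, its output is $x$.
\end{proof}

A general feasible set may extend far from the reference ball, where its normal vectors need not lie in $\cA(x)$. A radial term handles that region. For $0<\vartheta\le1$, define the convex cone
\[
\cC_\vartheta(x)=\bigl\{n\mid\ip ny\ge\vartheta r\|n\|\ \text{ for all }y\in\ball_\delta(x)\bigr\}.
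\]

\begin{lemma}[Adding a radial term]\label{lem:radial}
Let $0<\vartheta\le1$, $\delta\le r$, and $k=\lceil(48/\vartheta)^2\rceil$. Let $d$ and $T$ be as in Proposition~\ref{prop:core}. For every deterministic algorithm, there is an $L_f$-Lipschitz $f\ge-L_f\delta$ with $f(0)=0$ such that any point $x$ returned on $f$ within $T$ calls satisfies
\[
\dist\bigl(0,\partial_\delta f(x)+\cC_\vartheta(x)\bigr)>\mu L_f.
\]
\end{lemma}

\begin{proof}
Put $f_0=\dist(\cdot,\ball_{3r}(0))$ and $f=\frac{L_f}4(\phi+3f_0)$. One local call to $\phi$ supplies one local call to $f$. Choose $\phi$ by applying Proposition~\ref{prop:core} to the algorithm composed with this transformation. The Clarke sum rule gives $\partial f\subseteq\frac{L_f}4(\partial\phi+3\partial f_0)$.

Suppose $\|x\|\le5r$. Points of $\ball_\delta(x)$ have norm at most $6r$, and $s\le\vartheta/6$. Thus $\cC_\vartheta(x)\subseteq\cA(x)$. A nonzero subgradient of $f_0$ at $p\in\ball_\delta(x)$ is a positive multiple of $\hat p$, and it occurs only if $\|p\|\ge3r$. In that case $\ip{\hat p}y\ge3r-2\delta\ge r$ for all $y\in\ball_\delta(x)$, so this subgradient belongs to $\cC_\vartheta(x)$. It follows that
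\[
\partial_\delta f(x)+\cC_\vartheta(x)\subseteq\tfrac{L_f}4\bigl(\partial_\delta\phi(x)+\cA(x)\bigr).
\]
The required distance is at least $5\mu L_f/4$.

Suppose instead that $\|x\|>5r$. For $y\in\ball_\delta(x)$, we have $\nabla f_0(y)=\hat y$ and
\[
\ip{\hat y}{\hat x}\ge\frac{\|x\|-\delta}{\|x\|+\delta}\ge\frac23.
\]
Hence $\ip v{\hat x}\ge L_f/4$ on $\partial_\delta f(x)$. Also $\ip n{\hat x}\ge0$ on $\cC_\vartheta(x)$. The distance is at least $L_f/4>\mu L_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm. If $\cX=\ball_r(0)$, then $s\le\sqrt\theta$, and Proposition~\ref{prop:normal} gives $N^\rho_\cX(x)\subseteq\cA(x)$. Apply Proposition~\ref{prop:core} to the algorithm run on $f=L_f\phi$. For any other $\cX$, Proposition~\ref{prop:normal} gives $N^\rho_\cX(x)\subseteq\cC_\theta(x)$, and we take $f$ from Lemma~\ref{lem:radial} with $\vartheta=\theta$.

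In both cases the initial gap is at most $L_f\delta\le\Delta_f$. A feasible point returned within $\lfloor\exp(\mu^4d)\rfloor$ calls violates \eqref{eq:relax} and is therefore not valid.
\end{proof}

\section{Oracle complexity upper bounds on the ball}\label{sec:upper}

Throughout this section, $\cX=\ball_r(0)$ and the measure is any of the three in \eqref{eq:rho}. Put $R=\max\{r-\rho,0\}$. The algorithms need only one Clarke subgradient at each query point.

\subsection{Upper bounds and consequences}

\begin{proposition}[One call at the threshold]\label{prop:one}
If $\theta\le0$, then $\cT_\cX\le1$.
\end{proposition}

\begin{theorem}[A dimension-free bound near the threshold]\label{thm:upper}
Let $\epsilon<L_f$ and $\kappa=\lceil\log_2(L_f/\epsilon)\rceil$. If $0<\theta\le1/(96\kappa)$ and $\rho\le r/2$, then
\[
\cT_\cX\le(100\kappa^3)^\kappa.
\]
\end{theorem}

For $S_\delta$ and $\cR_\delta$, the condition $\rho\le r/2$ follows from $\theta>0$. The bound is independent of $d$ and $\Delta_f$. As $\epsilon/L_f\to0$, it is $(L_f/\epsilon)^{\mathcal O(\log\log(L_f/\epsilon))}$.

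\begin{corollary}[The transition at a prescribed accuracy]\label{cor:window}
Fix all parameters except $d$. Suppose $\Delta_f\ge L_f\delta$, $\rho\le r/2$, and $\ell=\log(L_f/\epsilon)\ge3$.
\begin{enumerate}[(i)]
\item If $\theta\ge500(\log\ell)/\ell$, then $\cT_\cX\ge\exp(\Omega(d))$.
\item If $\theta\le1/(200\ell)$, then $\cT_\cX$ is bounded independently of $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $k=\lceil64/\theta\rceil\le65/\theta\le\ell/(7\log\ell)$. Thus $7k\log k\le\ell$, which is the accuracy condition in Theorem~\ref{thm:lower}. In (ii), use $\kappa\le2\ell$ with Proposition~\ref{prop:one} or Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{lemma}[Two certificates]\label{lem:cert}
Let $-v$ be a convex combination of subgradients of $f$ at feasible points $y_1,\dots,y_m$.
\begin{enumerate}[(i)]
\item If $\|v\|\le\epsilon$ and all $y_i$ lie in $\ball_\delta(0)$, then the origin is valid.
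\item If $v\ne0$ and all $y_i$ lie in $\ball_\delta(R\hat v)$, then $R\hat v$ is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), each of the three measures is at most $\|v\|$. For (ii), put $x=R\hat v$ and $p=r\hat v$. Then $\|x-p\|\le\rho$ and $v\in N_\cX(p)$.

For $\cR_\delta$, we have $x=p$, and the residual is zero. For $M_{\gamma,\delta}$, the projection of $x+\gamma v$ lies on $[x,p]$, so it is within $\gamma\epsilon$ of $x$. For $S_\delta$, take $g\in\partial f(p)$ and $0<t<1$. The convex hull in \eqref{eq:S} contains
\[
(1-t)(-v)+t\Bigl(g+\frac{1-t}tv\Bigr)=tg.
\]
Letting $t\downarrow0$ gives $S_\delta(x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Query $-v\in\partial f(0)$ and return $R\hat v$. Since $R\le\delta$, Lemma~\ref{lem:cert} applies.
\end{proof}

\paragraph{The algorithm.}
Assume the hypotheses of Theorem~\ref{thm:upper}, and set
\[
\sigma=\sqrt{1-\delta^2/R^2},\qquad\beta=\frac1{8\kappa}.
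\]
Since $R=\delta+\theta r$ and $R\ge r/2$,
\begin{equation}\label{eq:sigma}
0<\sigma^2\le2\theta r/R\le4\theta\le\frac1{24\kappa}.
\end{equation}
The algorithm keeps a stack of $j$ levels, starting with $j=0$. Level $l$ consists of a list $A_l$ of pairs $(b,g)$, a vector $v_l$, and a counter $c_l$. Write
\[
H_l=\conv\{-g\mid(b,g)\in A_l\},\qquad b_l=4\sigma\sum_{m=1}^l\hat v_m,\qquad b_0=0.
\]
One iteration consists of the following steps.
\begin{enumerate}
\item Query $g\in\partial f(\sigma Rb_j)$ and append $(b_j,g)$ to $A_1,\dots,A_j$. Open level $j+1$ with $A_{j+1}=\{(b_j,g)\}$ and $c_{j+1}=0$.
\item Let $i$ be the least index in $\{1,\dots,j\}$ with $\dist(0,H_i)^2<(1-\beta^2)\|v_i\|^2$, or $i=j+1$ if there is none. Delete all levels with index greater than $i$, and set $j=i$. Let $v_i$ be the minimum-norm point of $H_i$, and increase $c_i$ by one.
\item If $\|v_i\|\le\epsilon$, return $0$. Otherwise, if $\ip{b_{i-1}}{\hat v_i}\ge\sigma$, return $R\hat v_i$.
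\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: Structure of the lists.} The lists are nested, $A_1\supseteq A_2\supseteq\cdots$, and $v_l\in H_l$. While level $l$ exists, $b_{l-1}$ is unchanged and $H_l$ can only grow. A pair appended to $A_l$ has first component $b_{l-1}+4\sigma\sum_{m=l}^j\hat v_m$, where $v_m\in H_m\subseteq H_l$. Therefore
\begin{equation}\label{eq:cone}
b-b_{l-1}\ \text{ is a nonnegative combination of points of }H_l\qquad\text{for all }(b,g)\in A_l.
\end{equation}

\emph{Step 2: Growth of the norms.} We claim that, at the start of each iteration,
\begin{equation}\label{eq:inv}
\epsilon<\|v_l\|\le L_f,\quad\ip{b_{l-1}}{\hat v_l}<\sigma\quad(1\le l\le j),\qquad
\|v_l\|\ge2\|v_{l-1}\|\quad(2\le l\le j).
\end{equation}
These inequalities imply $j\le\kappa$. Assume that they hold, and consider an iteration that does not return. Only the doubling inequality at the updated level $i\ge2$ needs proof.

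For $l<i$, let $v_l^*$ be the minimum-norm point of the current $H_l$. Then $\ip{v_l^*}z\ge\|v_l^*\|^2$ for all $z\in H_l$, and $\|v_l^*\|^2\ge(1-\beta^2)\|v_l\|^2$ by the choice of $i$. Taking $z=v_l$ gives
\[
\|v_l-v_l^*\|^2\le\|v_l\|^2-\|v_l^*\|^2\le\beta^2\|v_l\|^2.
\]
Taking $z=v_i$ now gives
\[
\ip{\hat v_l}{\hat v_i}\ge(1-\beta^2)\frac{\|v_l\|}{\|v_i\|}-\beta.
\]
There are at most $\kappa$ indices $l<i$. Summing over them and using the failure of the second return test, we obtain
\[
\frac14>\frac{\ip{b_{i-1}}{\hat v_i}}{4\sigma}\ge\frac{63}{64}\,\frac{\|v_{i-1}\|}{\|v_i\|}-\frac18.
\]
Hence $\|v_i\|\ge2\|v_{i-1}\|$, which proves \eqref{eq:inv}.

\emph{Step 3: Validity of the output.} By \eqref{eq:inv}, $\|b_l\|^2\le\|b_{l-1}\|^2+24\sigma^2$. With \eqref{eq:sigma}, this shows that every recorded vector $b$ has norm at most $1$. Each query point thus has norm at most $\sigma R\le R\sqrt{1-\sigma^2}=\delta$ and is feasible. The first type of output is valid by Lemma~\ref{lem:cert}(i).

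For the second type, $v_i$ has a nonnegative inner product with every point of $H_i$. By \eqref{eq:cone}, each $(b,g)\in A_i$ satisfies $\ip b{\hat v_i}\ge\ip{b_{i-1}}{\hat v_i}\ge\sigma$. It follows that
\[
\|R\hat v_i-\sigma Rb\|^2\le R^2(1-2\sigma^2+\sigma^2)=\delta^2.
\]
Lemma~\ref{lem:cert}(ii) applies.

\emph{Step 4: Number of calls.} Each update of an existing level multiplies $\|v_l\|^2$ by less than $1-\beta^2$. By \eqref{eq:inv}, after any iteration that does not return, every counter satisfies
\[
c_l\le1+2\beta^{-2}\log(L_f/\epsilon)\le90\kappa^3.
\]
Pad $(c_1,\dots,c_j)$ with zeros to length $\kappa$. This vector increases strictly in lexicographic order in each such iteration. The total number of iterations, including the last, is at most $(90\kappa^3+1)^\kappa$. Each iteration makes one call.
\end{proof}

\section{Further results for box constraints}\label{sec:cube}

The constant $1/2$ is optimal over the class \eqref{eq:star}, but an individual set can have a larger threshold. On a cube, the lower bound for $S_\delta$ persists until a sampling ball can touch all facets. The admissible accuracy then decreases only polynomially near the threshold.

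\begin{theorem}[The threshold on a cube]\label{thm:cube}
Let $\cX=[-r,r]^d$, and use the measure $S_\delta$. Let $\mu_1$ be the value of $k^{-7k}$ at $k=48^2$.
\begin{enumerate}[(i)]
\item If $\delta\ge r$, then $\cT_\cX=0$.
\item Let $\delta=(1-\lambda)r$ with $0<\lambda<1$. Put $m=\lceil16/\lambda^2\rceil$ and $d'=\lfloor d/m\rfloor$. If $\Delta_f\ge L_f\delta$, $\epsilon<\mu_1\sqrt\lambda\,L_f/2$, and $d'\ge\mu_1^{-4}$, then $\cT_\cX>\exp(\mu_1^4d')$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), $\ball_\delta(0)$ contains the centers of all facets. Their normal vectors positively span $\RR^d$, so they can cancel an average of subgradients at those points. Hence $S_\delta(0)=0$.

For (ii), choose disjoint sets $G_1,\dots,G_{d'}$ of $m$ coordinates each. Let $U:\RR^{d'}\to\RR^d$ be the isometry whose $j$th column is $m^{-1/2}$ times the indicator vector of $G_j$. Given an algorithm, run it on objectives $f(y)=F(U^\top y)$ and transform its output $x$ into $x'=U^\top x$. This defines a local algorithm for $F$. Choose $F$ by Lemma~\ref{lem:radial} in dimension $d'$, with $\vartheta=1$. Then $f$ is admissible, and the chain rule gives $\partial_\delta f(x)\subseteq U\partial_\delta F(x')$.

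Suppose a feasible $x$ is returned within $\lfloor\exp(\mu_1^4d')\rfloor$ calls. Take $-v\in\partial_\delta F(x')$ and $n\in N^\delta_\cX(x)$. Write $v=v'+v''$, where $v'$ retains exactly the entries with $v_jx'_j\ge2r|v_j|$. Then $\ip{v'}{x'}\ge2r\|v'\|$. Since $\delta\le r$, we have $v'\in\cC_1(x')$. Lemma~\ref{lem:radial} therefore gives $\|v''\|=\|-v+v'\|>\mu_1L_f$.

Consider an index with $v''_j>0$. Then $x'_j<2r$, so the mean of $x_i$ over $G_j$ is less than $2r/\sqrt m\le\lambda r/2$. Let $p$ be the fraction of $i\in G_j$ with $x_i<\lambda r$. The same mean is at least
\[
(1-p)\lambda r-pr\ge(\lambda-2p)r,
\]
and hence $p>\lambda/4$. If $x_i<\lambda r$, the sampling ball misses the facet $\{y\in\cX\mid y_i=r\}$. For these indices, $n_i\le0$ and $|(n-Uv)_i|\ge v''_j/\sqrt m$. The case $v''_j<0$ is symmetric. Summing over the groups yields
\[
\|n-Uv\|\ge\frac{\sqrt\lambda}2\|v''\|\ge\frac{\mu_1\sqrt\lambda}2L_f>\epsilon.
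\]
Thus $x$ violates \eqref{eq:relax}.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:one} identify $\delta+\rho<r$ as the exact range in which the Euclidean ball has an exponential lower bound at sufficiently small fixed accuracy, provided $\Delta_f\ge L_f\delta$. Corollary~\ref{cor:window} shows that the transition approaches this limit only at a logarithmic rate as the accuracy improves. For $S_\delta$, Theorem~\ref{thm:cube} shows that the inner radius alone does not determine the threshold.

\paragraph{Implications for algorithms.}
Enlarging the sampling radius weakens the stationarity requirement. At small accuracies, it does not remove the exponential cost of determinism until the radius is close to that in the one-call example. On the ball, the three criteria also differ in complexity. For fixed $r/2\le\delta<r$ and sufficiently small fixed $\epsilon$, one call suffices for $S_\delta$, while $\cR_\delta$ requires exponentially many. The numerical constants have not been optimized, and the lower bounds become informative only in very high dimension.

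Several questions remain. The two parts of Corollary~\ref{cor:window} differ by a factor of order $\log\log(L_f/\epsilon)$, and we do not know whether either is tight. It is also open whether the bound in Theorem~\ref{thm:upper} can be made polynomial in $L_f/\epsilon$. Finally, one may ask for the true exponential rate in $d$ near the threshold, and for a geometric description of the threshold on other convex bodies.

\appendix
\section{Estimates for the sign matrix}\label{app:signs}

We prove that the signs of $W$ can be chosen to satisfy \eqref{eq:signs}. Choose them independently and uniformly. The sample space is finite, so no measurability assumption on the algorithm is needed.

For a fixed unit vector $z$ and $0<\eta\le1/2$, the tail bounds of Achlioptas \cite{Achlioptas} give
\begin{equation}\label{eq:JL}
\mathbb P\bigl\{\bigl|\|Wz\|^2-1\bigr|>\eta\bigr\}\le2e^{-d(\eta^2/4-\eta^3/6)}\le2e^{-d\eta^2/6}.
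\end{equation}
We also use the following facts \cite[Sections 4.2 and 4.4]{Vershynin}. The unit sphere of $\RR^m$ has a $\frac14$-net with at most $9^m$ points and a $\frac12$-net with at most $5^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the first net. The norm of a linear functional is at most twice its largest value on the second.

\paragraph{Preservation of norms.}
For two branches $P,P'$, the set $\{0\}\cup P\cup P'$ has at most $2D$ elements. Apply \eqref{eq:JL} with $\eta=\tau^2/2$ on a $\frac14$-net, and take a union bound over all pairs of branches. The corresponding principal submatrices of $W^\top W-I$ all have norm at most $\tau^2$, except with probability at most
\[
4^{D-1}\cdot9^{2D}\cdot2e^{-d\tau^4/24}=\tfrac12\,324^De^{-d\tau^4/24}.
\]
When these norm bounds hold, $|\ip{Wz}{Wz'}-\ip z{z'}|\le\tau^2$ for any two generators $z,z'$ of $K$. Bilinearity extends this inequality to $K\times K$. Taking $z'=z$ and using $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$ gives the first estimate in \eqref{eq:signs}.

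\paragraph{Columns not yet used.}
Fix $t\ge1$ and a branch $P$. Condition on $w_0,\dots,w_{t-1}$, which determine $q_t$. For a unit vector $z$ supported on $P\cap[t,N]$, Hoeffding's inequality gives
\[
\mathbb P\{\ip{\hat q_t}{Wz}>\tau/2\}\le e^{-d\tau^2/8}.
\]
Take a union bound over a $\frac12$-net, all branches, and all $t$. By convexity, the second estimate in \eqref{eq:signs} fails with probability at most
\[
5^D\cdot2^{D-1}\cdot2^D\,e^{-d\tau^2/8}\le\tfrac12\,324^De^{-d\tau^4/24}.
\]
Since $d\tau^4/24\ge6D$ and $324<e^6$, the two failure probabilities have sum less than one. Suitable signs therefore exist.

\end{document}
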